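# The Aurora Objective: Constant-Gap NP-Hardness at Every Expansion Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The Aurora optimizer seeks the update that is best aligned with a tall momentum matrix among all matrices with orthonormal columns and equal row norms. We prove that this problem has no polynomial-time approximation scheme unless P = NP. For every fixed rational expansion factor $q>1$, it is NP-hard to approximate the optimal alignment within some constant relative error. For $q\ge2$ the error can be taken to be $c/q^2$, where $c>0$ is a small absolute constant, even for inputs of condition number at most 3. The same reduction gives constant-gap hardness for the distance to the nearest real equal-norm Parseval frame and for the unbalanced Procrustes problem. We also analyze the published Aurora iteration with exact polar factors. For every damping parameter in $(0,1)$, once the iteration runs long enough to revive a nearly dead neuron, it returns an ascent direction on an open set of sufficiently tall inputs. All results are worst-case.

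## 1 Introduction

Muon [2] replaces a momentum matrix $G\in\mathbb R^{m\times n}$ by its polar factor. This solves a steepest descent problem exactly, and matrix multiplications compute it to any desired accuracy.

When $m>n$, some rows of the polar factor can be very short. Dewulf, Pai, Yang, Zhang and Keigwin [1] connect this to neuron death in MLP layers. Their optimizer, Aurora, adds the requirement that all neurons receive updates of the same size:

$$
\operatorname{OPT}(G)=\max\Big\{\langle G,U\rangle:\ U^\top U=I_n,\quad \|U_{i,:}\|^2=\frac nm\ \text{ for all } i\Big\}. \tag{1}
$$

They give an alternating solver and a Riemannian solver, and prove local convergence of the undamped alternating iteration to a feasible point. They list better solvers for this projection problem as future work. Their theorem says nothing about the objective value. It leaves open how much descent the iteration delivers, and whether any efficient method can solve (1) as accurately as Newton–Schulz iterations solve Muon's problem.

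We answer both questions in the worst case. The iteration can move uphill, and no polynomial-time method reaches arbitrary constant accuracy unless P = NP. If the constraints in (1) are relaxed to upper bounds on the spectral norm and the row norms, the problem becomes a semidefinite program. Restoring only the lower bound on the row norms recovers (1) [1, Proposition 4.1]. The hardness therefore comes from the constraint that was introduced to keep neurons alive.

**Contributions.**

1. **Hardness at every expansion factor.** For every fixed rational $q=m/n>1$, approximating (1) within a certain constant relative error is NP-hard (Theorem 4.1). For $q\ge2$ the error is $c/q^2$ and the inputs are well conditioned. This is the main result.
2. **Consequences for matrix nearness problems.** Unless P = NP, there is no polynomial-time approximation scheme for the distance to the real equal-norm Parseval frames, or for the unbalanced Procrustes problem (Corollary 4.2).
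3. **Revival and ascent.** For each damping parameter we find a threshold number of inner iterations. Below it, Aurora can leave a row arbitrarily small. At or above it, Aurora can return an ascent direction, provided that $n\ge2$ and $m-n$ is large enough (Theorem 3.1).

**Organization.** Section 2 gives background. Section 3 treats the Aurora iteration. Section 4 states the hardness theorem and builds the reduction in three stages. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Preliminaries and Related Work

**Notation.** All matrices are real. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|A\|_F$, $\|A\|_2$, $\|A\|_*$ for the Frobenius, spectral and nuclear norms. For square $A$, let $\operatorname{sym}(A)=(A+A^\top)/2$ and $\operatorname{skew}(A)=(A-A^\top)/2$. For $A$ of full column rank, $\operatorname{polar}(A)=A(A^\top A)^{-1/2}$. The orthogonal group is $\mathrm O(p)$. Throughout, $q=m/n>1$, $r=1/q$, and

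$$
\mathcal S=\{U\in\mathbb R^{m\times n}:U^\top U=I_n\},\qquad
\mathcal M=\{U\in\mathcal S:\|U_{i,:}\|^2=r\text{ for all }i\}.
$$

### 2.1 Aurora and Row-Normalized Optimizers

Let $G$ have full column rank and no zero row, and fix a damping parameter $\beta\in(0,1)$. Algorithm 3 of [1] starts from $X_0=G/\|G\|_F$ and $D_{-1}=I_m$, and computes

$$
D_j=D_{j-1}^{\beta}\operatorname{diag}\big(\|(X_j)_{i,:}\|\big)_{i\le m}^{1-\beta},\qquad
X_{j+1}=\operatorname{polar}(D_j^{-1}X_j). \tag{2}
$$

It returns $X_K$. We have dropped a scalar that does not affect the polar factor.

NorMuon [3] instead normalizes rows after a single orthogonalization. Scetbon et al. [4] alternate between normalizations and prove that the iterates approach the set of common fixed points. They remark that the associated maximization problem is NP-hard for arbitrary families of norms. Zhang and Lin [5] study row normalization in Muon, and Kim, Ozkara and Park [6] study compositions of linear optimization oracles. Both papers include Aurora among their examples.

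### 2.2 Frames and Orthogonality Constraints

The rows of a matrix in $\mathcal M$ form an *equal-norm Parseval frame*. Since $\|U\|_F^2=n$ on $\mathcal M$, problem (1) asks for the nearest such frame to $G$. Tropp et al. [7] introduced alternating projection methods for constructing structured tight frames. Work on the Paulsen problem [8, 9] bounds the distance to $\mathcal M$ for nearly feasible inputs. Frame scaling [10] finds nearly feasible points efficiently, but does not minimize the distance.

Several neighboring problems are known to be hard. Briët, Regev and Saket [11] prove tight hardness for the noncommutative Grothendieck problem. Lai, Lim and Tang [12] treat Stiefel optimization with quadratic objectives or with linear constraints supplied in the input. The closest result we know is that of Shu [13], who proves that the unbalanced Procrustes problem $\min_{U\in\mathcal S}\|AU-B\|_F$ is NP-hard. In (1) the objective is linear, and the feasible set depends only on $(m,n)$. We know of no earlier hardness proof for (1), even for exact solution.

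We use two published results.

**Fact A (Berman and Karpinski [14]).** Let $\operatorname{mc}$ be the largest fraction of a graph's edges that cross a cut. There are constants $s_0<s_1$ such that it is NP-hard to distinguish 3-regular graphs with $\operatorname{mc}\ge s_1$ from those with $\operatorname{mc}\le s_0$.

**Fact B (Kazhdan's property (T); see [15]).** Let $g_1,\dots,g_6$ be the elementary matrices generating $\mathrm{SL}_3(\mathbb Z)$. There is an absolute constant $C_0$ such that, in every orthogonal representation $\pi$ of this group, each vector $y$ lies within $C_0\max_j\|\pi(g_j)y-y\|$ of the invariant subspace.

## 3 Ascent Under the Aurora Iteration

Each step of (2) multiplies on the right by a positive definite matrix. A product of such matrices need not be symmetric, so the iteration can rotate the rows of $G$. Nearly dead rows contribute almost nothing to the alignment, but once they are amplified they control this rotation.

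**Theorem 3.1 (Revival and ascent).** *Let $\beta\in(0,1)$, $\theta=\arccos\sqrt\beta$ and $J=\lceil\pi/(2\theta)\rceil$. Run (2) for $K\ge1$ steps with exact polar factors.*

*(a) If $K<J$, then for all $m>n\ge2$ there are inputs for which a row of $X_K$ has arbitrarily small norm.*

*(b) If $K\ge J$, there are $c>0$ and $t_0\ge1$, depending only on $\beta$ and $K$, such that whenever $n\ge2$ and $m\ge n+t_0$,*

$$\langle G,X_K\rangle<-c\|G\|_*$$

*on a nonempty open set of inputs $G$. If $\pi/(2\theta)$ is not an integer, one can take $t_0=1$.*

For $\beta\le1/2$ we have $J=2$. Part (b) thus covers the parameters $K=2$, $\beta=1/2$ of the speedrun experiment in [1]. If such a $G$ is the gradient of a convex loss, the step $-\eta X_K$ increases the loss for every $\eta>0$.

One can prevent ascent by applying the accumulated row scaling to the original matrix. However, feasibility of the result still guarantees no fraction of the optimum.

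**Proposition 3.2.** *If $G$ has full column rank and $D$ is positive diagonal, then $\langle G,\operatorname{polar}(DG)\rangle>0$. For all $m>n\ge2$ and $\varepsilon>0$, there are such $G,D$ with $\operatorname{polar}(DG)\in\mathcal M$ and $\langle G,\operatorname{polar}(DG)\rangle<\varepsilon\operatorname{OPT}(G)$.*

These failures concern particular solvers and ill-conditioned inputs. The next obstruction applies to every solver, on well-conditioned inputs.

## 4 Hardness of the Aurora Objective

**Theorem 4.1 (Constant-gap hardness).** *For every rational $q>1$ there is $c_q>0$ such that it is NP-hard to estimate $\operatorname{OPT}(G)$ within relative error $c_q$, for $qn\times n$ integer matrices $G$ with entries bounded by a polynomial in $n$.*

*For $q\ge2$ one can take $c_q=c/q^2$ with an absolute constant $c>0$. In that range, hardness holds even when $G$ has condition number at most $3$ and its row norms differ by a factor of at most $2q$.*

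Allowing slightly unequal rows does not remove the obstruction.

**Corollary 4.2.** *The constants in Theorem 4.1 can be chosen so that, unless P = NP, none of the following tasks can be performed in polynomial time on rational inputs with $m=qn$.*

1. *Find $U\in\mathcal S$ with $\sum_i\big|\|U_{i,:}\|^2-r\big|\le c_qn$ and $\langle G,U\rangle\ge(1-c_q)\operatorname{OPT}(G)$.*
2. *Estimate $\min_{U\in\mathcal M}\|U-G\|_F$ within relative error $c_q$.*
3. *Estimate $\min_{U\in\mathcal S}\|AU-B\|_F$ within relative error $c_q$, for diagonal $A$ of condition number at most $2$.*

For a well-conditioned input, a constant relative gap must involve a constant fraction of the dimensions. Hiding a hard instance in a few columns is therefore not enough. We encode the instance in a fixed number of large orthogonal matrices. We then make their interaction appear as the second-order term of $\operatorname{OPT}$ under a perturbation of $G$.

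Put $q_0=\min(q,2)$. In this section and its proofs, $C$ denotes constants that depend only on $q_0$. The parameter $\delta>0$ is smaller than a constant that depends only on $q_0$.

### 4.1 From Cuts to Ten Orthogonal Matrices

Let $p=10k$, and divide $p\times p$ matrices into blocks of size $k\times k$. For $\Gamma$ with zero diagonal blocks, define

$$
\operatorname{val}(\Gamma)=\max\big\{\|\operatorname{skew}(Q^\top\Gamma)\|_F^2:\ Q=\operatorname{diag}(Q_1,\dots,Q_{10}),\ Q_a\in\mathrm O(k)\big\}.
$$

**Proposition 4.3.** *There are absolute constants $\alpha,\gamma,C_1>0$ such that it is NP-hard to distinguish $\operatorname{val}(\Gamma)\ge(\alpha+\gamma)k$ from $\operatorname{val}(\Gamma)\le\alpha k$. This holds for integer matrices $\Gamma$ with zero diagonal blocks, $\|\Gamma\|_2\le C_1$ and $k$ even.*

The later stages lose constants that depend on the number of blocks, so it is essential that this number is fixed. Property (T) makes this possible: six approximate commutation relations force a large matrix to be close to many copies of one small matrix. This use of property (T) is familiar from dimension expanders [16].

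### 4.2 From Ten Orthogonal Matrices to One

Set $\sigma_a=1+a(q_0-1)/100$ for $a=1,\dots,10$, and $\Sigma=\operatorname{diag}(\sigma_1I_k,\dots,\sigma_{10}I_k)$. Let $\Delta$ be the linear map that multiplies block $(a,b)$ by $|\sigma_a-\sigma_b|$. For $\Gamma$ as in Proposition 4.3 and $O\in\mathrm O(p)$, define

$$
\psi(O)=\|\Delta(O)\|_F^2-2\delta\langle\Gamma,\Delta(O)\rangle.
$$

The first term equals $\|O\Sigma-\Sigma O\|_F^2$, a form of Brockett's function [17]. It vanishes exactly on block-diagonal matrices.

**Proposition 4.4.** *(a) Every $O\in\mathrm O(p)$ satisfies, with $z=\|\Delta(O)\|_F$,*

$$\psi(O)\ge(1-C\delta)z^2-2\delta z\sqrt{\operatorname{val}(\Gamma)}.$$

*(b) Some $O\in\mathrm O(p)$ satisfies $\psi(O)\le-\delta^2\operatorname{val}(\Gamma)+C\delta^3k$ and $|(O\Sigma O^\top-\Sigma)_{ii}|\le C\delta^2$ for all $i$.*

### 4.3 From One Orthogonal Matrix to a Momentum Buffer

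Let $n$ be the least multiple of twice the denominator of $q$ that exceeds $3p/(q_0-1)$. Put $m=qn$ and $m'=m-3p$. Then $m'>n>3p$, and $n\le Ck$ for large $k$.

For $O\in\mathrm O(p)$, let $Y_O$ be the diagonal matrix with entries $\big(3-(O\Sigma O^\top)_{ii}\big)/2$. These entries lie in $[0.95,1]$. Define

$$
\Lambda_O=I_n-r\operatorname{diag}(Y_O,\ Y_O,\ 0_{n-3p},\ \Sigma)\succ0 .
$$

Pair coordinate $i$ with $p+i$ for $i\le p$, and pair the remaining coordinates consecutively. Since $k$ and $n$ are even, paired coordinates carry equal entries of $\Lambda_O$. Let $\Phi\in\mathbb R^{m'\times n}$ have as its $f$-th pair of columns

$$
\sqrt{2/m'}\,\big(\cos(2\pi fi/m'),\ \sin(2\pi fi/m')\big)_{i=1}^{m'},\qquad f=1,\dots,n/2.
$$

Its columns are orthonormal because $n<m'$. Complete $u=(1,1,1)^\top/\sqrt3$ to an orthogonal matrix $[N\ \ u]$, and set

$$
U_O=\begin{bmatrix}\sqrt r\,\big[\,N\otimes Y_O^{1/2}\quad 0\quad u\otimes O\Sigma^{1/2}\,\big]\\[3pt] \Phi\Lambda_O^{1/2}\end{bmatrix}\in\mathbb R^{m\times n}.
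$$

Write any $m\times n$ matrix as $U=\begin{bmatrix}E&F\\H_1&H_2\end{bmatrix}$, with $F$ of size $3p\times p$. Stars denote the blocks of $U_I$. With $S=I_3\otimes\Sigma$ and $\widetilde\Gamma=u\otimes\big(\Delta(\Gamma)\Sigma^{-1/2}\big)$, the hard instance is

$$
G=\begin{bmatrix}r(I-2\delta S)E^*&\delta^2r^{3/2}\,\widetilde\Gamma\\ (1+r)H_1^*&H_2^*(I+2\delta r\Sigma)\end{bmatrix}. \tag{3}
$$

Let $D=\operatorname{diag}(-2\delta rS,\ I_{m'})$, and define

$$
L(U)=2\langle G,U_I-U\rangle+\sum_iD_{ii}\big(\|U_{i,:}\|^2-r\big). \tag{4}
$$

**Proposition 4.5.** *Every $U_O$ lies in $\mathcal M$, and*

$$
-\delta^3r^2\big(\operatorname{val}(\Gamma)+C\delta k\big)\le\min_{\mathcal S}L\le\min_{\mathcal M}L\le-\delta^3r^2\big(\operatorname{val}(\Gamma)-C\delta k\big).
$$

*In particular,*

$$
\Big|\operatorname{OPT}(G)-\langle G,U_I\rangle-\tfrac12\delta^3r^2\operatorname{val}(\Gamma)\Big|\le C\delta^4r^2k .
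$$

Intuitively, the leading terms of $G$ hold $E$, $H_1$ and $H_2$ in place. The constraints then force $F$ to be close to $\sqrt r\,u\otimes O\Sigma^{1/2}$ for some orthogonal $O$. On this family, the smaller terms of the linear objective reproduce the quadratic function $\psi$.

## 5 Discussion and Future Work

Muon's subproblem can be solved to any accuracy by spending more computation. Theorem 4.1 shows that, unless P = NP, Aurora's subproblem has no such polynomial-time tradeoff. A guarantee of arbitrary accuracy must either restrict the momentum matrices or change the objective, for example by keeping only upper bounds on the row norms.

The results have limits. The constant $c$ is very small, and we make no claim that the exponent in $c/q^2$ is optimal. Both theorems use constructed inputs, so they do not conflict with the training results in [1]. Theorem 3.1 concerns the published recursion (2). An implementation of the form $\operatorname{polar}(DG)$ avoids ascent by Proposition 3.2. It would be useful to measure how close real momentum buffers come to either obstruction, and to find statistical assumptions under which (1) can be solved exactly.

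## Appendix A Proofs from the Main Text

We use two elementary inequalities. If $V\in\mathbb R^{s\times s}$ is a contraction and $Q$ is an orthogonal polar factor of $V$, then

$$\|V-Q\|_F^2\le s-\|V\|_F^2, \tag{5}$$

because $(1-x)^2\le1-x^2$ on $[0,1]$. If $A\succeq0$ and $B\succeq bI$ with $b>0$, then

$$\|A^{1/2}-B^{1/2}\|_F\le b^{-1/2}\|A-B\|_F. \tag{6}$$

For (6), put $Z=A^{1/2}-B^{1/2}$ and take the inner product of $A-B=A^{1/2}Z+ZB^{1/2}$ with $Z$.

### A.1 Proof of Theorem 3.1

Rescaling $X_0$ does not change the later iterates, so take $X_0=G$. We first treat $n=2$. Let $G$ consist of two *live* rows

$$G^{\rm live}=\begin{bmatrix}2&0\\1&\tau\end{bmatrix},\qquad\tau>0,$$

and $t$ identical *dead* rows $\eta g^\top$, where $g$ is a unit vector and $\eta\to0$. The dead rows remain identical throughout the iteration. Put

$$P=\operatorname{diag}\big(2,\sqrt{1+\tau^2}\big)^{1-\beta},\qquad Q=\operatorname{polar}(P^{-1}G^{\rm live})\in\mathrm O(2).$$

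**Before revival.** Define $a_{-1}=a_0=1$ and

$$a_{j+1}=\beta(2a_j-a_{j-1}). \tag{7}$$

Then $a_j=\beta^{j/2}\cos(j\theta)$. Hence $J\ge2$, $a_j>0$ for $j<J$, and $a_J\le0$. Equality holds exactly when $\pi/(2\theta)$ is an integer.

For fixed $t$ and $0\le j<J$, the following hold as $\eta\to0$.

- A dead row of $X_j$ has norm asymptotic to a positive constant times $\eta^{a_j}$.
- Its entry in $D_j$ is asymptotic to a positive constant times $\eta^{a_j-a_{j+1}}$.
- The live block of $D_j$ tends to $P^{\beta^j}$, and for $j\ge1$ the live block of $X_j$ tends to $Q$.

This follows by induction from (2), since (7) is equivalent to $a_j-a_{j+1}=\beta(a_{j-1}-a_j)+(1-\beta)a_j$. While $a_{j+1}>0$, the dead rows of $D_j^{-1}X_j$ tend to zero. The right multiplier in the polar step then has an invertible limit determined by the live rows alone. The live block stays at $Q$ because $\operatorname{polar}(P'Q)=Q$ for positive diagonal $P'$. None of the limiting constants depends on $t$. This proves (a) for $n=2$.

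**Choice of the dead direction.** Fix $0<\kappa<2^{-\beta}$, and let $v$ be the unit vector in the direction $Q^\top(-\kappa,1)^\top$. The limiting right multipliers above do not depend on $g$. We can therefore choose $g$ so that the direction of the dead rows of $X_{J-1}$ tends to a unit vector $w\perp v$.

If $a_J<0$, fix any $t\ge1$. If $a_J=0$, let $t\to\infty$ and let $\eta\to0$ sufficiently fast in terms of $t$. In both cases the dead block of $D_{J-1}^{-1}X_{J-1}$ has Frobenius norm tending to infinity, while its live block tends to $P^{-\beta^{J-1}}Q$. The dead entries of $D_{J-1}$ tend to zero, and so does $\eta\sqrt t$.

**After revival.** We use a planar fact. If two nonzero columns meet at angle $\pi/2\pm\omega$ with $\omega$ small, then each column of their polar factor lies within angle $\omega$ of the corresponding original column, whatever the two lengths are. Indeed, the polar factor is the equally oriented orthonormal pair in their plane that maximizes the sum of the two inner products. Its rotation angle lies between the two angles that maximize the inner products separately.

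Let $\chi$ be the unit vector that is constant and positive on the dead rows and zero elsewhere. We claim that for $J\le j\le K$,

$$\|X_j-\chi w^\top-\zeta_jv^\top\|_F\to0. \tag{8}$$

Here $\zeta_j$ is the unit vector supported on the live rows in the direction $(-2^{x_j},1)$, where

$$
x_{J-1}=\log_2\kappa,\qquad x_J=x_{J-1}-\beta^{J-1}\log_2\frac{P_{11}}{P_{22}},\qquad x_{j+1}=\beta(2x_j-x_{j-1})\quad(j\ge J).
$$

For the induction, let $Z=D_j^{-1}X_j$ with $j\ge J-1$. Take an orthonormal basis $(w',v')\to(w,v)$ in which $w'$ is the exact direction of the dead rows.

The column $Zv'$ is supported on the live rows and has a nonzero limit. The normalization of $Zw'$ is $\chi+o(1)$. For $j=J-1$, this holds because its dead part diverges and its live part is bounded. For $j\ge J$, its live part tends to zero by (8). Its dead part is bounded below, because the dead entries of $D_j$ stay bounded while the live entries have positive limits.

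The planar fact now gives (8) at $j+1$, with $\zeta_{j+1}$ the limiting direction of $Zv'$. The formulas for $x_j$ follow by taking logarithms of the ratio of the two live coordinates in (2).

**The sign.** Evaluate the recursion at the limiting parameters $\tau=0$ and $\kappa=2^{-\beta}$. Then

$$x_{J-1}=-\beta,\qquad x_J=-\beta-(1-\beta)\beta^{J-1}>-1.$$

The quantity $\mathcal E_j=(1-\beta)x_j^2+\beta(x_j-x_{j-1})^2$ satisfies $\mathcal E_{j+1}=\beta\mathcal E_j$. Since $J\ge2$, we have $\mathcal E_J\le(1-\beta)\beta^2(4-3\beta)$. Thus $x_j^2\le\beta^3(4-3\beta)<1$ for all $j>J$.

By continuity, we can fix $\kappa$ slightly below $2^{-\beta}$ so that $x_K$ stays bounded away from $-1$, and above it, for all small $\tau$. As $\tau\to0$, the first column of $Q$ tends to the direction $(2^\beta,1)$. Hence $v_1$ tends to a positive multiple of $1-\kappa2^\beta>0$. It follows that, for a sufficiently small fixed $\tau$,

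$$(-2^{x_K},1)\,G^{\rm live}v=(1-2^{1+x_K})v_1+\tau v_2<0.$$

The dead rows contribute at most $\eta\sqrt t$ to $\langle G,X_K\rangle$ and to $\|G\|_*$. By (8), the ratio $\langle G,X_K\rangle/\|G\|_*$ has a negative limit that depends only on $\beta$ and $K$.

For $n>2$, take the direct sum with a sufficiently small positive multiple of $I_{n-2}$. The iteration acts separately on the summands, so both (a) and (b) carry over, with $m=n+t$. Finally, $X_K$ is continuous on full-rank matrices without zero rows, so the inequality in (b) holds on an open set. ∎

### A.2 Proof of Proposition 3.2

The inner product equals $\operatorname{tr}\big(G^\top DG\,(G^\top D^2G)^{-1/2}\big)$. This is the trace of a product of two positive definite matrices, so it is positive.

For the second claim, assume $\varepsilon<1$. Take any $U\in\mathcal M$, for instance a real harmonic frame, and rotate it on the right so that $U_{11}=\varepsilon\sqrt r/2$. Let

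$$G=\operatorname{diag}(1,\tau,\dots,\tau)\,U\operatorname{diag}(1,\tau,\dots,\tau),$$

and let $D$ be the inverse of the left factor. Then $\operatorname{polar}(DG)=U$. As $\tau\to0$, only $G_{11}$ survives, and $\langle G,U\rangle/\operatorname{OPT}(G)\to\varepsilon/2$. ∎

### A.3 Proof of Proposition 4.3

Take a 3-regular graph on $\nu$ vertices, with adjacency matrix $\mathcal A$. The number $\nu$ is even, and we may assume that it is large.

**Encoding the cut.** By König's theorem we can write $\mathcal A=P_1+P_2+P_3$ with permutation matrices $P_j$, in polynomial time. Take a Sylvester–Hadamard matrix of order $s\in[\nu,2\nu)$. Let $\epsilon$ range over its rows, restricted to the first $\nu$ columns. Averaging $\operatorname{diag}(\epsilon)Z\operatorname{diag}(\epsilon)$ over $\epsilon$ deletes the off-diagonal entries of $Z$. Averaging over the $3s$ orthogonal matrices $B=P_j\operatorname{diag}(\epsilon)$ therefore gives

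$$\operatorname{avg}_B\langle ZB,BZ\rangle=\tfrac13x^\top\mathcal Ax,\qquad x=\operatorname{diag}(Z).$$

Choose a prime $\ell\in[\nu,2\nu]$, and put $h=\ell^2+\ell+1$ and $k=h\nu$. Let $A\in\mathrm O(k)$ be block diagonal, with $h$ blocks that cycle through the matrices $B$. The last incomplete cycle contributes $O(s\nu)=o(k)$. Thus, uniformly over contractions $Z$,

$$\big\langle(I_h\otimes Z)A,\ A(I_h\otimes Z)\big\rangle=\tfrac h3x^\top\mathcal Ax+o(k). \tag{9}$$

Here $x\in[-1,1]^\nu$. Since $\mathcal A$ has zero diagonal, the form $\frac h3x^\top\mathcal Ax$ is affine in each coordinate. Its minimum over the cube is attained at a sign vector and equals $k(1-2\operatorname{mc})$.

**Forcing copies.** The group $\mathrm{SL}_3(\mathbb Z)$ acts 2-transitively on the $h$ points of the projective plane over $\mathbb F_\ell$. Let $\pi$ be this permutation representation. Put $T_0=I_k$ and $T_j=\pi(g_j)\otimes I_\nu$ for $1\le j\le6$. For a positive integer $\lambda$ and ten matrices $X,X',W_0,\dots,W_7\in\mathrm O(k)$, define

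$$
\operatorname{cost}=\lambda^2\sum_{j=0}^7\|X'-W_j\|_F^2+\lambda^2\sum_{j=0}^6\|XT_j-T_jW_j\|_F^2+\|XA+AW_7\|_F^2 .
$$

The last term equals $2k+2\langle XA,AW_7\rangle$. Set all ten matrices equal to $I_h\otimes\operatorname{diag}(x)$ for an optimal cut $x$. The resulting cost is at most $4k$, and by (9) it equals $4k(1-\operatorname{mc})+o(k)$.

Conversely, at a minimizer each of the first fifteen norms is at most $2\sqrt k/\lambda$. All ten matrices are then within $O(\sqrt k/\lambda)$ of $X$, and $\|T_jXT_j^\top-X\|_F=O(\sqrt k/\lambda)$. Apply Fact B to the conjugation action. It shows that $X$ is within $O(\sqrt k/\lambda)$ of its average $\bar X$ over the finite image of the group.

Let $\Pi$ be the projection onto the constant vectors in $\mathbb R^h$. By 2-transitivity,

$$\bar X=(I-\Pi)\otimes Z+\Pi\otimes Z'.$$

Both $Z$ and $Z'$ are contractions, because $\bar X$ is an average of orthogonal matrices. Therefore $\|\bar X-I_h\otimes Z\|_F\le2\sqrt\nu=o(\sqrt k)$. Substitute $I_h\otimes Z$ for $X$ and $W_7$ in $\langle XA,AW_7\rangle$ and use (9). Together with the upper bound, this gives

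$$\min\operatorname{cost}=4k(1-\operatorname{mc})+O(k/\lambda)+o(k).$$

**Defining $\Gamma$.** Index the ten blocks by the ten variables. Each of the sixteen cost terms has the form $\mu^2\|X_aA'-B'X_b\|_F^2$. Here $X_a\in\{X,X'\}$, $X_b\in\{W_0,\dots,W_7\}$, $\mu\in\{\lambda,1\}$, and $A',B'$ are signed permutation matrices. Each such pair $(a,b)$ occurs once.

Set $\Gamma_{ab}=\mu A'$ and $\Gamma_{ba}=-\mu B'^\top$, and set all other blocks to zero. With $Q_a=X_a^\top$ and $Q_b=X_b$,

$$\operatorname{skew}(Q^\top\Gamma)_{ab}=\tfrac\mu2(X_aA'+B'X_b).$$

The parallelogram identity gives $\|\operatorname{skew}(Q^\top\Gamma)\|_F^2=2k(15\lambda^2+1)-\frac12\operatorname{cost}$. Hence

$$\operatorname{val}(\Gamma)/k=30\lambda^2+2\operatorname{mc}+O(1/\lambda)+o(1).$$

Fix $\lambda$ large compared with $1/(s_1-s_0)$ and apply Fact A. We have $\|\Gamma\|_2\le10\lambda$, and $k$ is even. ∎

### A.4 Proof of Proposition 4.4

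The map $\Delta$ is self-adjoint. It commutes with transposition and with multiplication by block-diagonal matrices. There are only ten blocks, so $\Delta$ is bounded by $C$ in both the spectral and Frobenius norms. The same holds for its inverse on matrices with zero diagonal blocks.

**(a)** Let $Q_a$ be an orthogonal polar factor of $O_{aa}$. By (5),

$$\|O-Q\|_F^2\le2\sum_{a\ne b}\|O_{ab}\|_F^2\le Cz^2.$$

The matrix $R=\operatorname{sym}(Q^\top O)-I=-\frac12(O-Q)^\top(O-Q)$ thus has $\|R\|_*\le Cz^2$. Since $\Delta(I)=0$,

$$
\langle\Gamma,\Delta(O)\rangle=\big\langle\operatorname{skew}(Q^\top\Gamma),\ \operatorname{skew}(Q^\top\Delta(O))\big\rangle+\big\langle\Delta(Q^\top\Gamma),R\big\rangle
\le z\sqrt{\operatorname{val}(\Gamma)}+Cz^2 .
$$

Substituting this into $\psi$ proves (a).

**(b)** Let $Q$ attain $\operatorname{val}(\Gamma)$, and let $\Omega=\operatorname{skew}(Q^\top\Gamma)$. The matrix $\Theta=\Delta^{-1}(\Omega)$ is skew-symmetric, has zero diagonal blocks, and satisfies $\|\Theta\|_2\le C$. Take $O=Qe^{\delta\Theta}$. Up to errors of spectral norm at most $C\delta^2$,

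$$\Delta(O)=\delta Q\Omega,\qquad O\Sigma O^\top=\Sigma+\delta Q(\Theta\Sigma-\Sigma\Theta)Q^\top.$$

The first expansion gives $\psi(O)\le-\delta^2\|\Omega\|_F^2+C\delta^3k$. In the second, the term of order $\delta$ has zero diagonal blocks. ∎

### A.5 Proof of Proposition 4.5

**Feasibility.** The top $3p$ rows of $U_O$ have Gram matrix $I-\Lambda_O$, and the bottom rows have Gram matrix $\Lambda_O$. Thus $U_O\in\mathcal S$. Each row of $N$ has squared norm $2/3$, so each top row of $U_O$ has squared norm

$$r\Big(\tfrac23(Y_O)_{ii}+\tfrac13(O\Sigma O^\top)_{ii}\Big)=r.$$

By the pairing of sines and cosines, the bottom rows all have the same norm. Their common squared norm is $(n-3pr)/m'=r$.

**An identity for $L$.** Define

$$
\begin{aligned}
d^2&=r\|E-E^*\|_F^2+(1+r)\|H_1-H_1^*\|_F^2+\|H_2-H_2^*\|_F^2,\\
\varphi(F)&=\operatorname{tr}(F\Sigma F^\top)-\operatorname{tr}(F^\top SF),\\
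\xi&=\|(H_2-H_2^*)\Sigma^{1/2}\|_F^2-\|S^{1/2}(E-E^*)\|_F^2 .
\end{aligned}
$$

We claim that on $\mathcal S$,

$$L(U)=d^2+2\delta r\big(\varphi(F)+\xi\big)-2\delta^2r^{3/2}\langle\widetilde\Gamma,F\rangle. \tag{10}$$

Since the columns of $U$ have unit norm,

$$\|E\|_F^2+\|H_1\|_F^2=n-p,\qquad\operatorname{tr}(F\Sigma F^\top)+\operatorname{tr}(H_2\Sigma H_2^\top)=\operatorname{tr}\Sigma.$$

The quadratic part of the right side of (10) is therefore $\operatorname{tr}(U^\top DU)$ plus a constant. Its linear part is $-2\langle G,U\rangle$ by (3). Both sides vanish at $U_I$, which proves (10).

Note that $r|\xi|\le2d^2$. For $F_O=u\otimes O\Sigma^{1/2}$, we also have

$$
\varphi(F_O)=\operatorname{tr}\Sigma^2-\operatorname{tr}(\Sigma O\Sigma O^\top)=\tfrac12\|\Delta(O)\|_F^2,\qquad
\langle\widetilde\Gamma,F_O\rangle=\langle\Gamma,\Delta(O)\rangle. \tag{11}
$$

**Upper bound.** Take $U=U_O$, with $O$ from Proposition 4.4(b). Then $\|Y_O-Y_I\|_2\le C\delta^2$. The entries of $Y_O$ and $\Lambda_O$ are bounded below in terms of $q_0$. Writing $H=[H_1\ \ H_2]$, we get

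$$\|E-E^*\|_F^2\le Cr\delta^4k,\qquad\|H-H^*\|_F^2\le Cr^2\delta^4k.$$

So $d^2\le Cr^2\delta^4k$. Since $F=\sqrt r\,F_O$, equations (10) and (11) give

$$L(U_O)\le(1+4\delta)d^2+\delta r^2\psi(O)\le-\delta^3r^2\operatorname{val}(\Gamma)+C\delta^4r^2k.$$

**Rigidity.** Now let $U\in\mathcal S$ be arbitrary, and put $\rho=d/r$. We show that some $O\in\mathrm O(p)$ satisfies

$$\|r^{-1/2}F-F_O\|_F\le C\rho. \tag{12}$$

Both $H$ and $H^*$ are contractions, so $\|H^\top H-H^{*\top}H^*\|_F\le2d$. Because $U^\top U=U_I^\top U_I$, the Gram matrices of the top rows differ by the same amount.

Let $T$ be $r^{-1/2}$ times the square submatrix formed by the top $3p$ rows, the first $2p$ columns and the last $p$ columns of $U$. With $\Xi=\operatorname{diag}(Y_I,Y_I,\Sigma)\succeq0.95I$, we have $\|T^\top T-\Xi\|_F\le2\rho$. The polar decomposition and (6) yield $V=[V_1\ \ V_2]\in\mathrm O(3p)$, where $V_2$ has $p$ columns, such that

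$$\|T-V\Xi^{1/2}\|_F\le C\rho.$$

Since $r^{-1/2}\|E-E^*\|_F\le\rho$, it follows that $\|V_1-N\otimes I_p\|_F\le C\rho$. From $V_1^\top V_2=0$ we then get $\|(N\otimes I_p)^\top V_2\|_F\le C\rho$. Hence the square contraction $V_0=(u\otimes I_p)^\top V_2$ satisfies $p-\|V_0\|_F^2\le C\rho^2$. By (5), it is within $C\rho$ of some $O\in\mathrm O(p)$. Thus $\|V_2-u\otimes O\|_F\le C\rho$, and (12) follows.

**Lower bound.** Put $z=\|\Delta(O)\|_F$. The quadratic form $\varphi$ has bounded Hessian. Its gradient at $F_O$ is $2u\otimes(O\Sigma-\Sigma O)\Sigma^{1/2}$, which has norm at most $Cz$. Also $\|\widetilde\Gamma\|_F\le C\sqrt k$. Therefore (10)–(12) imply

$$r^{-2}L(U)\ge\rho^2+\delta\psi(O)-C\delta\rho\big(\rho+z+\delta\sqrt k\big).$$

For small $\delta$, the coefficient of $\rho^2$ is at least $1/2$. Minimizing over $\rho$ and applying Proposition 4.4(a) gives

$$
r^{-2}L(U)\ge\delta\psi(O)-C\delta^2(z^2+\delta^2k)
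\ge\delta\Big[(1-C\delta)z^2-2\delta z\sqrt{\operatorname{val}(\Gamma)}\Big]-C\delta^4k .
$$

The bracket is at least $-\delta^2\operatorname{val}(\Gamma)/(1-C\delta)$. Since $\operatorname{val}(\Gamma)\le\|\Gamma\|_F^2\le Ck$, we obtain

$$L(U)\ge-\delta^3r^2\operatorname{val}(\Gamma)-C\delta^4r^2k.$$

The last assertion of the proposition holds because $L(U)=2\langle G,U_I-U\rangle$ on $\mathcal M$. ∎

### A.6 Proofs of Theorem 4.1 and Corollary 4.2

Fix a rational $\delta$ that is sufficiently small in terms of $q_0$ and $\gamma$. Given $\Gamma$ from Proposition 4.3, construct $G$ by (3). Proposition 4.5 gives

$$
\begin{aligned}
\operatorname{val}(\Gamma)\ge(\alpha+\gamma)k&\ \Longrightarrow\ \min_{\mathcal M}L\le-\delta^3r^2\big(\alpha+\tfrac34\gamma\big)k,\\
\operatorname{val}(\Gamma)\le\alpha k&\ \Longrightarrow\ \min_{\mathcal S}L\ge-\delta^3r^2\big(\alpha+\tfrac14\gamma\big)k.
\end{aligned} \tag{13}
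$$

Since $n\le Ck$, the two thresholds differ by at least $c'r^2n$, where $c'>0$ depends only on $q_0$.

We have $\operatorname{OPT}(G)=\langle G,U_I\rangle-\frac12\min_{\mathcal M}L$, and the first term can be computed to any inverse-polynomial accuracy in polynomial time. Moreover $\|G\|_2\le3$, so $0\le\operatorname{OPT}(G)\le3n$. An estimate of $\operatorname{OPT}(G)$ with relative error $c_q$ therefore distinguishes the two cases, if $c_q$ is a sufficiently small multiple of $c'r^2$. For $q\ge2$ we have $q_0=2$, so $c'$ is absolute.

Round the entries of $G$ to nearby multiples of $m^{-3}$. This changes $G$ by at most $m^{-2}$ in Frobenius norm, and every objective value on $\mathcal S$ by $o(1)$. Multiplying by $m^3$ gives polynomially bounded integers.

It remains to check the conditioning when $q\ge2$. At $\delta=0$, the columns of $G$ are orthogonal, with norms in $[\sqrt{0.45},\,1.5]$. Its row norms lie in $[0.79\,r^{3/2},\,1.5\,r^{1/2}]$. The terms involving $\delta$ have spectral norm $O(\delta)$ and change each row norm by a relative $O(\delta)$. For small $\delta$ and large $m$, the rounded matrix thus has condition number at most $3$ and row-norm ratio at most $2q$. This proves Theorem 4.1.

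For part 1 of the corollary, let $U$ be the returned matrix. In the first case of (13),

$$2\langle G,U_I-U\rangle\le\min_{\mathcal M}L+6c_qn.$$

In the second case, (4) and $|D_{ii}|\le1$ give

$$2\langle G,U_I-U\rangle\ge\min_{\mathcal S}L-c_qn.$$

So $\langle G,U\rangle$ distinguishes the cases when $c_q\le c'r^2/8$.

For part 2, the function $\|U-G\|_F^2$ equals $L(U)$ plus a computable constant on $\mathcal M$. For part 3, take $A=(I+D)^{1/2}$ and $B=A^{-1}G$. Then $A$ is diagonal with condition number $\sqrt2+O(\delta)<2$, and $\|AU-B\|_F^2$ equals $L(U)$ plus a computable constant on $\mathcal S$.

Both squared distances are $O(n)$. A relative error $c_q$ in either distance thus gives an additive error $O(c_qn)$ in the corresponding minimum of $L$. By (13), this distinguishes the two cases after $c_q$ is decreased by a constant factor. Rounding the inputs as above changes all of these quantities by $o(1)$. ∎
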